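# Two butterflies suffice and one does not: growth in Gaussian elimination without pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker's random butterfly method replaces pivoting by multiplying the input on each side by one fast random transform. The transformed matrix has nonzero pivots almost surely, but bounding its growth factor has remained open. We prove such a bound for butterflies built from independent uniform rotations. For every nonsingular $N\times N$ matrix, however ill conditioned, the growth factor without pivoting is $N^{O(\log N)}$ with high probability. This is the same order as Wilkinson's bound for complete pivoting. We also prove that both multiplications are needed. There are permutation matrices for which multiplication on one side gives growth at least $\exp(N^c)$ with probability at least $1-\exp(-N^c)$. The upper bound rests on an uncertainty principle for random butterfly matrices, and the lower bound on an instability in a max-plus recursion for their minors.

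## 1. Introduction and background

To solve $A\mathbf x=\mathbf b$ without moving rows, Parker [9] proposed drawing two random butterfly matrices $U,V$ and applying Gaussian elimination without pivoting (GENP) to
$$
UAV^T\mathbf y=U\mathbf b,\qquad \mathbf x=V^T\mathbf y .
$$
Forming this system takes $O(N^2\log N)$ operations. Parker showed that for butterflies of full depth, all leading principal minors of the new matrix are almost surely nonzero. The method has since been developed into high-performance solvers [1, 6].

Nonzero pivots say nothing about accuracy, which depends on the growth factor. Peca-Medlin and Trogdon [11] asked how stable it is to avoid pivoting in this way, and considered both the one-sided model $UA$ and the two-sided model $UAV^T$. They found the exact law of the growth factor for $A=I$ and Kronecker-product butterflies, and studied other cases numerically. We treat arbitrary $A$, and find that the two models behave very differently.

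### 1.1. Overview of results

Section 2.1 concerns the two-sided model. Theorem 2.1 gives a quasi-polynomial growth bound for every nonsingular input. Its main ingredient is Theorem 2.2, which says that all null vectors of the first $k$ rows of a random butterfly are spread over $k$ coordinates.

Section 2.2 concerns the one-sided model. Theorem 2.4 gives stretched-exponential growth for a permutation matrix. A Haar orthogonal multiplier on one side gives polynomial growth for every input [15], so this failure is a property of the butterfly structure.

Proof sketches accompany the statements. Appendix A collects preliminary estimates, and Appendices B and C contain the full proofs.

### 1.2. Notation and preliminaries

Throughout, $N=2^n\ge2$, rows and columns are numbered from $0$, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise.

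For a matrix $B$, let $B_k$ consist of its first $k$ rows, and let $B_{k,S}$ be the submatrix of $B_k$ with columns in $S$. For a vector $x$, let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of its entries in decreasing order, and put
$$
g_k(x)=(x_1^*x_2^*\cdots x_k^*)^{1/k}.
$$
This quantity is nonincreasing in $k$.

### 1.3. Growth factors

Suppose GENP factors $M=L_MU_M$. Let $\mathcal S_k(M)$ be the Schur complement of the leading $k\times k$ block, with $\mathcal S_0(M)=M$. We use
$$
\rho(M)=\frac{\max_k\|\mathcal S_k(M)\|_{\max}}{\|M\|_{\max}},\qquad
\rho_o(M)=\frac{\|\,|L_M|\,|U_M|\,\|_\infty}{\|M\|_\infty}.
$$
The first is Wilkinson's growth factor [17]. The second is the quantity in the backward error bound for GENP [5, Chapter 9]. All growth factors refer to exact arithmetic.

The product of a column of $L_M$ with the corresponding row of $U_M$ is the difference of two consecutive Schur complements, padded with zeros. Also, $\mathcal S_k(M)$ is the product of the trailing blocks of $L_M$ and $U_M$. It follows that
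$$
\frac1N\max_k\frac{\|\mathcal S_k(M)\|}{\|M\|}\ \le\ \rho(M),\ \rho_o(M)\ \le\ 2N^3\max_k\frac{\|\mathcal S_k(M)\|}{\|M\|}. \tag{1.1}
$$

#### 1.3.1. Previous results on random multipliers

Dense multipliers are well understood. Pan, Qian and Yan [7] analyzed Gaussian multipliers. Demmel, Grigori and Rusciano [3] proved that two-sided Haar orthogonal multiplication gives expected logarithmic growth $O(\log N)$. Urschel [15] proved that one Haar factor gives growth of order $N^{3/2}$, up to a logarithm. With standard multiplication, applying these transforms costs as much as the elimination itself.

For fast multipliers less is known. Pan and Zhao [8] showed that a one-sided random circulant multiplier fails numerically on the Fourier matrix. The exact growth results for butterflies in [10, 11] concern the butterfly matrix itself. Lindquist, Luszczek and Dongarra [6, Section 4] extended Parker's nondegeneracy theorem, and recorded the conditioning of the leading blocks after butterfly preprocessing as an open problem.

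The natural benchmark is complete pivoting. Wilkinson [17] bounded its growth by $N^{O(\log N)}$, and Shah and Urschel [14] proved that its worst case is indeed quasi-polynomial.

### 1.4. Random butterfly matrices

We use the ensemble $\mathrm B(N,\Sigma_D)$ of [11]. It starts from the matrix $1$ at order one and is defined recursively by
$$
B=\begin{bmatrix}\cos\Theta&\sin\Theta\\-\sin\Theta&\cos\Theta\end{bmatrix}
\begin{bmatrix}A_1&\\&A_2\end{bmatrix}.
$$
Here $A_1,A_2\sim\mathrm B(N/2,\Sigma_D)$, the diagonal matrix $\Theta$ has uniform entries in $[0,2\pi)$, and all of these are independent. Equivalently, $B=G_n\cdots G_1$, where $G_\ell$ applies an independent rotation
$$
R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}
$$
to each pair of coordinates whose indices differ only in the $\ell$th least significant binary digit.

Our proofs remove the first layer rather than the last. Let $\theta_i$ be the angles of $G_1$, and write
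$$
(x^e_i,x^o_i)^T=R_{\theta_i}(x_{2i},x_{2i+1})^T .
$$
The other layers act on $x^e$ and $x^o$ as independent butterflies $B^e,B^o$ of order $N/2$. Up to the order of its entries,
$$
B_kx=\bigl(B^e_{k_e}x^e,\ B^o_{k_o}x^o\bigr),\qquad k_e=\lceil k/2\rceil,\quad k_o=\lfloor k/2\rfloor. \tag{1.2}
$$
We call $B$, $B^e$, $B^o$, and the matrices obtained by repeating this splitting the *descendants* of $B$. There are fewer than $2N$ of them.

**Remark 1.1.** The choice of ensemble matters. For the Haar-butterfly matrices $\bigotimes_jR_{\theta_j}$ of [11], even nondegeneracy fails when $N\ge4$. Let $\Pi$ exchange the two leading binary digits of the index. The first $N/2$ rows of $U$ and $V$ have the forms $r^T\otimes U'$ and $s^T\otimes V'$, with $r,s\in\mathbb R^2$. The leading block of $U\Pi V^T$ of order $N/2$ is therefore $U'(sr^T\otimes I_{N/4})V'^T$. It has rank $N/4$ for every choice of angles.

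## 2. Growth after butterfly preconditioning

### 2.1. Two-sided model

**Theorem 2.1.** *Let $A\in\mathbb R^{N\times N}$ be nonsingular, let $U,V\sim\mathrm B(N,\Sigma_D)$ be independent, and let $\eta\in(0,1)$. Then $M=UAV^T$ almost surely has a GENP factorization, and with probability at least $1-\eta$,*
$$
\max_k\frac{\|\mathcal S_k(M)\|}{\|A\|},\quad \rho(M),\quad \rho_o(M)\ \le\ (N/\eta)^{C\log N}.
$$

The bound does not involve the condition number of $A$. It depends on the following uncertainty principle.

**Theorem 2.2.** *Let $B\sim\mathrm B(N,\Sigma_D)$ and $\eta\in(0,1)$. With probability at least $1-\eta$,*
$$
g_k(x)\ge (N/\eta)^{-C\log N}\|x\|\qquad\text{for all }1\le k<N\text{ and all }x\in\ker B_k .
$$

*Proof sketch of Theorems 2.1 and 2.2.* If a null vector is much less spread than $x^e$ and $x^o$, then many rotations in $G_1$ must cancel a coordinate. A union bound limits the loss at each layer to a polynomial factor, which gives Theorem 2.2.

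For Theorem 2.1, let $\sigma=1/\|\mathcal S_k(M)\|$. As a function of one angle, $\sigma$ crosses a typical level at most eight times. Hence $\sigma$ is rarely small unless all its derivatives are small too. Small derivatives in the angles of $V$, together with Theorem 2.2, confine a singular vector to a small family determined by $V$ and $A$. The independent matrix $U_k$ is unlikely to annihilate any well-spread member of that family. ∎

Combining nets with small-ball estimates is standard in the study of least singular values [13]. Averaging over one parameter to exclude a small eigenvalue goes back to Wegner [16]. A different uncertainty principle is used in [2] to construct additive perturbations.

**Remark 2.3.** Put $\Lambda=(N/\eta)^{C\log N}$ and $\kappa=\|A\|\|A^{-1}\|$. Partition $M$ after $k$ rows and columns. Block inversion gives
$$
M_{21}M_{11}^{-1}=-\mathcal S_k(M)(M^{-1})_{21},\qquad
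M_{11}^{-1}=(M^{-1})_{11}-(M^{-1})_{12}\,\mathcal S_k(M)\,(M^{-1})_{21}.
$$
On the event of Theorem 2.1 we therefore have $\|L_M\|_{\max}\le\kappa\Lambda$, and every leading block has condition number at most $2\kappa^2\Lambda$. For rotation butterflies, this answers the question in [6] with a quasi-polynomial bound.

### 2.2. One-sided model

**Theorem 2.4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $N=2^n$, some $N\times N$ permutation matrix $\Pi$ satisfies*
$$
\mathbb P\bigl(\rho(B\Pi)\ge e^{N^c}\text{ and }\rho_o(B\Pi)\ge e^{N^c}\bigr)\ge1-e^{-N^c},\qquad B\sim\mathrm B(N,\Sigma_D).
$$

The input $\Pi$ is deterministic, has condition number one, and has growth factor one under partial pivoting. Transposition gives a stretched-exponential lower bound for right multiplication as well.

*Proof sketch.* We track three minors of order $k+1$ and three of order $k+2$. Each time the dimension doubles, we choose one of six ways to extend their column sets. Up to errors bounded in probability, the logarithms of the minors then follow a max-plus recursion.

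We show that suitable choices make the fluctuations of this recursion arbitrarily large. The recursion is scale invariant, so compactness gives a fixed number of steps in which the fluctuations can always be doubled. After $n$ steps they have size $N^c$. A ratio of minors of size $\exp(N^c)$ then forces a nearly singular leading block. ∎

Sums and maxima of independent copies also drive the growth of fluctuations for directed polymers on hierarchical lattices [4]. That analogy motivated the argument, but no result about polymers is used.

### 2.3. Conclusions

With one butterfly on each side, GENP has a quasi-polynomial growth guarantee on every fixed input. Omitting one butterfly can raise the number of bits lost to growth from $O(\log^2N)$ to $N^c$.

We have not proved a polynomial bound for the two-sided model. The only superpolynomial loss in our argument comes from Theorem 2.2. The exponent $c$ in Theorem 2.4 comes from compactness and is not explicit. Both theorems concern full-depth rotation butterflies, and we do not treat the scaled Hadamard blocks used in [1, 6].

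## Appendix A. Minors and covering estimates

Expanding butterfly minors through their layers is the basis of Parker's nondegeneracy proof [9]. We need a quantitative version.

**Lemma A.1.** *Let $f$ be a multilinear form in $r$ independent uniform unit vectors of $\mathbb R^2$, and let $a>0$ be the largest magnitude of its coefficients. Then $|f|\le2^ra$ and $\mathbb E|f|^{-1/2}\le2^ra^{-1/2}$.*

*Proof.* The first bound is immediate. Since $\mathbb P(|\cos\theta|\le t)\le t$, we have $\mathbb E|\cos\theta|^{-1/2}\le2$. Hence
$$
\mathbb E_\theta|f_1\cos\theta+f_2\sin\theta|^{-1/2}\le2\max(|f_1|,|f_2|)^{-1/2}.
$$
Apply this to one vector at a time. ∎

**Lemma A.2.** *Let $|S|=k$. Let $D$ be the set of $i$ such that both $2i$ and $2i+1$ belong to $S$, and let $I$ be the set of $i$ such that exactly one does. Then $\det B_{k,S}$ is a multilinear form in the vectors $(\cos\theta_i,\sin\theta_i)$, $i\in I$. Apart from zeros, its coefficients are*
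$$
\pm\det B^e_{k_e,\,D\cup J}\ \det B^o_{k_o,\,D\cup(I\setminus J)},\qquad J\subset I,\quad |J|=\lceil|I|/2\rceil. \tag{A.1}
$$
*Moreover, $\mathbb E|\det B_{k,S}|^{-1/2}\le N^k$.*

*Proof.* Use (1.2) and the Cauchy–Binet formula. A pair of columns indexed by $D$ contributes $\det R_{\theta_i}=1$. A column indexed by $I$ is assigned to $B^e$ or to $B^o$, with weight $\pm\cos\theta_i$ for one assignment and $\pm\sin\theta_i$ for the other. This gives (A.1). By Lemma A.1, independence and induction, the moment is at most $2^k(N/2)^{k_e+k_o}=N^k$. ∎

**Lemma A.3.** *Let $F$ be a $k\times k$ matrix with $\|F\|\le1$ and $|\det F|\ge H^{-k}$. For $r\ge1$, the set $\{y:\|Fy\|\le r\}$ is covered by $(3r\sqrt k\,H)^k$ sets of diameter at most $1$.*

*Proof.* In a basis of right singular vectors, the set lies in $\prod_i[-r/\sigma_i,r/\sigma_i]$. Cover this box by cubes of side $1/\sqrt k$. ∎

**Lemma A.4.** *Let $x$ be fixed with $g_k(x)>0$, and let $j=\max(1,\lfloor k/2\rfloor)$, so that $j\ge k/3$. Then*
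$$
\mathbb P(\|B_kx\|\le\delta)\le\Bigl(CN\bigl(\delta/g_k(x)\bigr)^{1/3}\Bigr)^j .
$$

*Proof.* Let $a_i=\|(x_{2i},x_{2i+1})\|$, and let $T$ index the $j$ largest $a_i$. Since $a_i^*\ge x_{2i-1}^*$, we have $g_j(a)\ge g_k(x)$.

Condition on $B^e$ and on the $\theta_i$ with $i\notin T$. The variables $x_i^e/a_i$, $i\in T$, are independent copies of $\cos\theta$. If $\|B_kx\|\le\delta$, then $\|B^e_jx^e\|\le\delta$. This restricts those variables to a set of volume at most
$$
\frac{(2\delta)^j}{|\det B^e_{j,T}|\,g_j(a)^j}.
$$
The density of $\cos\theta$ lies in $L^{3/2}$. By Hölder's inequality, the conditional probability is at most $C^j$ times the cube root of this volume. Now average over $B^e$ using Lemma A.2. ∎

## Appendix B. Proofs for Section 2.1

Fix $H=(10N^4/\eta)^2$, and note that $H\le(N/\eta)^{15}$. Call a butterfly *regular* if $|\det B_{k,S}|\ge H^{-k}$ for all $k$ and all $|S|=k$.

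By Lemma A.2 and Markov's inequality, regularity fails at a given $k$ with probability at most $(N^2H^{-1/2})^k\le N^2H^{-1/2}$. Thus all descendants of $B$ are regular, except with probability at most $2N^4H^{-1/2}$.

Suppose $B$ is regular and $0\ne x\in\ker B_k$. Let $S$ index the $k$ largest entries of $x$. All singular values of $B_{k,S}$ are at most one, so the smallest is at least $H^{-k}$. The equation $B_{k,S}x_S=-B_{k,S^c}x_{S^c}$ gives
$$
x_{k+1}^*\ge H^{-k-1}x_1^*,\qquad\text{and hence}\qquad g_{k+1}(x)\ge H^{-1}g_k(x). \tag{B.1}
$$

### B.1. The uncertainty principle

**Lemma B.1.** *Fix a butterfly $B$ of order $m\le N$ and an integer $2\le k<m$. Outside an event of probability at most $1/H$, the following holds. If $B,B^e,B^o$ are regular, then every $x\in\ker B_k$ satisfies*
$$
g_k(x)\ge H^{-C}\max\bigl(g_{k_e}(x^e),g_{k_e}(x^o)\bigr).
$$

*Proof.* By (B.1), we may scale a nonzero null vector so that $x_k^*=1$, and then $x_1^*\le H^{k+1}$. Define its *profile* $b$ by letting $b_j$ be the least element of $\{1,2,4,\dots\}$ with $b_j\ge|x_j|$. Fewer than $k$ entries of $b$ exceed one, so there are at most $H^{Ck}$ possible profiles. Put
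$$
\alpha_i=\max(b_{2i},b_{2i+1}),\qquad\beta_i=\min(b_{2i},b_{2i+1}).
$$
Then
$$
\prod_jb_j\le2^kg_k(x)^k,\qquad |x_i^e|,\ |x_i^o|\le2\alpha_i. \tag{B.2}
$$
Fix a profile and condition on regular $B^e,B^o$. We estimate the probability that some null vector has this profile.

First we cover the set of $y\in\ker B^e_{k_e}$ with $|y_i|\le2\alpha_i$ for all $i$. Let $T$ index the $k_e$ largest $\alpha_i$. For $i\notin T$, divide $[-2\alpha_i,2\alpha_i]$ into $\alpha_i$ intervals of length four. If $y,y'$ select the same intervals, then
$$
\|B^e_{k_e,T}(y-y')_T\|\le4\sqrt N .
$$
By Lemma A.3, the set is covered by
$$
H^{Ck}\prod_{i\notin T}\alpha_i=H^{Ck}\,\frac{\prod_i\alpha_i}{g_{k_e}(\alpha)^{k_e}}
$$
sets of $\ell^\infty$-diameter at most four. The same argument applies to $B^o_{k_o}$. Since $g_{k_o}(\alpha)\ge g_{k_e}(\alpha)$, we obtain a net of at most
$$
H^{Ck}\,\frac{(\prod_i\alpha_i)^2}{g_{k_e}(\alpha)^k}
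$$
pairs $(y,z)$ that approximates every possible $(x^e,x^o)$ within four in each coordinate. The net does not depend on $G_1$.

Suppose $(y,z)$ approximates $(x^e,x^o)$ for some $x$ with profile $b$. For each $i$ with $\alpha_i>1$, the vector $R_{\theta_i}^T(y_i,z_i)^T$ lies within distance six of $(x_{2i},x_{2i+1})^T$. Its norm is therefore at least $\alpha_i/2-6$, and a coordinate specified by $b$ has magnitude at most $7\beta_i$.

For $\alpha_i\ge24$ this has probability at most $28\beta_i/\alpha_i$. For smaller $\alpha_i$ the same bound is trivial. The angles are independent, and fewer than $k$ indices have $\alpha_i>1$. A union bound over the net shows that the profile occurs with probability at most
$$
H^{Ck}\,\frac{(\prod_i\alpha_i)^2}{g_{k_e}(\alpha)^k}\prod_i\frac{\beta_i}{\alpha_i}
=H^{Ck}\,\frac{\prod_jb_j}{g_{k_e}(\alpha)^k}.
$$
Now sum over profiles. For a sufficiently large constant $C_1$, except with probability $1/H$, every profile that occurs satisfies $\prod_jb_j\ge H^{-C_1k}g_{k_e}(\alpha)^k$. The lemma follows from (B.2). ∎

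*Proof of Theorem 2.2.* Except with probability at most $4N^4H^{-1/2}\le\eta$, all descendants are regular and satisfy Lemma B.1 for all $k$. On this event we induct on the order of the descendant.

For $k=1$ we have $g_1(x)\ge\|x\|/\sqrt N$. For $k\ge2$, let $y$ be whichever of $x^e,x^o$ has the larger norm. Then $\|y\|\ge\|x\|/\sqrt2$, and $y$ is a null vector of the first $j$ rows of $B^e$ or $B^o$, where $j\in\{k_e,k_e-1\}$ and $j\ge1$. Lemma B.1 and (B.1) give $g_k(x)\ge H^{-C}g_j(y)$. After at most $n$ steps, we obtain
$$
g_k(x)\ge\gamma\|x\|,\qquad\gamma=H^{-C_2n}, \tag{B.3}
$$
with an absolute constant $C_2$. ∎

Call a butterfly *good* if it is regular and satisfies (B.3) for all $k<N$ and all $x\in\ker B_k$. We have shown that this fails with probability at most $4N^4H^{-1/2}$.

### B.2. Proof of Theorem 2.1

Normalize $\|A\|=1$ and fix $1\le k<N$.

Choose $S$ such that the rows of $A$ in $S$ and its first $k$ columns form a nonsingular matrix. As in Lemma A.2, angles in $\{0,\pi/2\}$ can split $S$ into sets of sizes $k_e$ and $k_o$. By induction, some choice of angles makes $U$ a signed permutation that moves $S$ to the first $k$ positions. Taking $V=I$ shows that the leading minor of $M$ of order $k$ is a nonzero trigonometric polynomial in the angles. It is therefore nonzero almost surely.

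Let $\bar U,\bar V$ consist of the last $N-k$ rows of $U,V$. Block inversion gives
$$
W:=\bar VA^{-1}\bar U^T=\mathcal S_k(M)^{-1}.
$$
We must bound $\sigma=\sigma_{\min}(W)$ from below. Put $\Delta=\sum_\theta|\partial_\theta\sigma|$, where the sum runs over the $nN/2$ angles of $V$. These derivatives exist almost surely because $\sigma$ is Lipschitz.

**Step 1: a small singular value has small derivatives.** Fix all angles except one angle $\theta$ of $V$. Then $W=W_0+PR_\theta Q$, where $P$ has two columns and $Q$ has two rows. In the matrix
$$
\begin{bmatrix}\tau I&W\\W^T&\tau I\end{bmatrix},
$$
the part depending on $\theta$ has its range in a fixed space of dimension at most four. The determinant, $\det(\tau^2I-W^TW)$, is thus a trigonometric polynomial in $\theta$ of degree at most four. It vanishes identically for only finitely many $\tau$.

For almost every $\tau$, the equation $\sigma(\theta)=\tau$ therefore has at most eight solutions. The area formula gives
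$$
\int_0^{2\pi}|\partial_\theta\sigma|\,\mathbf 1_{\{\sigma\le\varepsilon\}}\,d\theta\le8\varepsilon .
$$
Summing over the angles and applying Markov's inequality, we get
$$
\mathbb P(\sigma\le\varepsilon,\ \Delta>\delta)\le N^2\varepsilon/\delta. \tag{B.4}
$$

**Step 2: small derivatives force nearly disjoint supports.** Choose unit vectors with $W\xi=\sigma\xi'$ and $W^T\xi'=\sigma\xi$. Set
$$
u=\bar U^T\xi,\qquad u'=\bar V^T\xi',\qquad v=A^{-1}u-\sigma u'.
$$
Then $u\in\ker U_k$ and $u'\in\ker V_k$ are unit vectors. Also $\bar Vv=0$, so $v$ lies in the row space of $V_k$, and
$$
\|u-Av\|\le\sigma. \tag{B.5}
$$

With $\xi$ held fixed, the function $\|W\xi\|$ lies above $\sigma$ and touches it at the current angles. Hence $\partial_\theta\sigma=\xi'^T(\partial_\theta W)\xi$, even if the singular value is multiple.

For a vector $x$, let $x_{[\theta]}\in\mathbb R^2$ be the pair of numbers entering the rotation $R_\theta$ during the computation of $Vx$. Since $\partial_\theta R_\theta=R_\theta R_{\pi/2}$, we find
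$$
\partial_\theta\sigma=\det\bigl(u'_{[\theta]},(A^{-1}u)_{[\theta]}\bigr)=\det\bigl(u'_{[\theta]},v_{[\theta]}\bigr).
$$
For $a,b\in\mathbb R^2$ and any rotation $R$,
$$
|a_1b_1|+|a_2b_2|\le\|a\|\|b\|\le|\det(a,b)|+|a\cdot b|
\le|\det(a,b)|+\sum_{i=1}^2|(Ra)_i(Rb)_i|.
$$
Apply this at every rotation, one layer after another. The final vectors $Vu'$ and $Vv$ have disjoint supports, so
$$
\sum_i|u_i'v_i|\le\Delta. \tag{B.6}
$$

**Step 3: the second butterfly excludes this configuration.** Condition on a good $V$. Let $\mathcal V$ be the set of $v$ in the row space of $V_k$ for which there is a unit vector $u'$ with $g_k(u')\ge\gamma$ and $\sum_i|u_i'v_i|\le\delta$.

Given such a $v$, let $S$ index the $k$ largest entries of $u'$. For $i\in S$, round $v_i/\delta$ toward zero to an integer $m_i$. Then
$$
\prod_{i\in S}\max(1,|m_i|)\le\prod_{i\in S}|u'_i|^{-1}\le\gamma^{-k}.
$$
Since $\sum_{m\in\mathbb Z}\max(1,|m|)^{-2}<5$, there are at most $(5N\gamma^{-2})^k$ possible pairs $(S,m)$.

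If $V_k^T\zeta$ and $V_k^T\zeta'$ have the same pair, then $\|V_{k,S}^T(\zeta-\zeta')\|\le2\delta\sqrt k$. By regularity and Lemma A.3, $\mathcal V$ is covered by $(H^C\gamma^{-2})^k$ sets of diameter at most $\delta$.

Take the closed $\delta$-neighborhoods of the images of these sets under $A$. Each has diameter at most $3\delta$. From each neighborhood that contains a vector $x$ with $g_k(x)\ge\gamma$, select one such vector. The resulting finite set $\mathcal N$ does not depend on $U$.

Suppose now that $U$ is good and that $\sigma,\Delta\le\delta$. By (B.6), $v\in\mathcal V$. By (B.5), $u$ lies in one of the neighborhoods, and $g_k(u)\ge\gamma$ because $U$ is good. Since $U_ku=0$, some $x\in\mathcal N$ satisfies $\|U_kx\|\le3\delta$.

Take $\delta=H^{-C_3n}$ with a sufficiently large absolute constant $C_3$. By Lemma A.4, the probability that such an $x$ exists is at most
$$
(H^C\gamma^{-2})^k\Bigl(CN(3\delta/\gamma)^{1/3}\Bigr)^{k/3}\le1/H .
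$$

Finally, set $\varepsilon=\delta/(N^2H)$ in (B.4) and sum over $k$. The probability that $\|\mathcal S_k(M)\|\ge1/\varepsilon$ for some $k$ is at most $8N^4H^{-1/2}+2N/H\le\eta$. Since $1/\varepsilon\le(N/\eta)^{C\log N}$, the theorem follows from (1.1). ∎

## Appendix C. Proofs for Section 2.2

### C.1. A recursion for six minors

A *configuration* consists of a set $W$ of $k$ column indices and three distinct indices $j_1,j_2,j_3\notin W$. Its six minors are
$$
P_i=\det B_{k+1,\,W\cup\{j_i\}},\qquad
Q_i=\det B_{k+2,\,W\cup\{j_a:\,a\ne i\}},\qquad i=1,2,3.
$$
They are almost surely nonzero by Lemma A.2. Regard $p=(\log|P_i|)_i$ and $q=(\log|Q_i|)_i$ as elements of $\mathbb R^3$ modulo constant vectors. The variables $p_{ij}=p_i-p_j$ and $q_{ij}=q_i-q_j$, for $i\ne j$, are called *differences*.

A *state* is a pair of probability laws on this quotient space, one for $p$ and one for $q$. Their joint law will play no role.

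We start at order four, with $W=\emptyset$ and $(j_1,j_2,j_3)=(0,1,2)$. A *move* doubles the order and sets
$$
j_i'=2j_i,\qquad W'=\{2w,2w+1:w\in W\}\cup\{2j_i+1:i\in E\}.
$$
For $b\in\{1,2,3\}$, the move $(p,b)$ takes $E=\{b\}$ and the move $(q,b)$ takes $E=\{1,2,3\}\setminus\{b\}$. A finite sequence of moves is a *word*.

By Lemma A.2, each new minor is a multilinear form in at most three rotations. The table lists its coefficients up to sign. Here $i\ne b$, and superscripts refer to $B^e$ and $B^o$.

| New minor | Move $(p,b)$ | Move $(q,b)$ |
|---|---|---|
| $P'_b$ | $P^e_bP^o_b$ | $Q^e_aP^o_a$, $a=1,2,3$ |
| $P'_i$ | $P^e_iP^o_b$, $P^e_bP^o_i$ | $Q^e_bP^o_i$ |
| $Q'_b$ | $Q^e_aP^o_a$, $a=1,2,3$ | $Q^e_bQ^o_b$ |
| $Q'_i$ | $Q^e_iP^o_b$ | $Q^e_iQ^o_b$, $Q^e_bQ^o_i$ |

Replacing each form by the largest magnitude of its coefficients defines the *max-plus moves* on states. Let $\tilde p$ be an independent copy of $p$, called the *partner*, and write $\{b,i,l\}=\{1,2,3\}$. The max-plus move $(p,b)$ is
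$$
\begin{aligned}
p'_{ib}&=\max(p_{ib},\tilde p_{ib}),\\
q'_{il}&=q_{il},\\
q'_{bl}&=\max(q_{bl},\ \tilde p_{lb},\ q_{il}+\tilde p_{ib}),
\end{aligned} \tag{C.1}
$$
for both orderings of $i,l$. The max-plus move $(q,b)$ is obtained by exchanging the letters $p$ and $q$.

These maps are Lipschitz and commute with positive scaling. They also commute with the *translations* $(p,q)\mapsto(p+h,q-h)$. By Lemma A.1, an actual move differs from its max-plus version by an error that is bounded in probability, uniformly over all configurations.

We will use one more consequence of (C.1). If $\tilde p=0$, the move $(p,b)$ replaces $q_b$ by $\max_aq_a$. Therefore:

> **(Z)** With zero partners, the word $(p,1)(p,2)(p,3)$ sends every $q$ to $0$.

### C.2. Instability of the max-plus recursion

The *width* of a real random variable is the least length of a closed interval that contains it with probability at least $9/10$. The width of a state is the largest width of its differences.

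**Proposition C.1.** *Suppose a state is not a pair of point masses. Then the states reachable from it by max-plus moves have unbounded widths.*

For a real random variable $X$, let $m_T=m_T(X)$ be the smallest median of the maximum of $2^T$ independent copies. This is the quantile of $X$ at level $2^{-2^{-T}}$, which gives the following facts.

- **(Q1)** $\mathbb P(X>m_T)\le2^{-T}$ and $\mathbb P(X\ge m_T)\ge2^{-T-1}$.
- **(Q2)** For $0\le j\le T$, the maximum of $2^T$ copies is less than $m_{T-j}$ with probability at most $2^{-2^j}$. For $T\ge1$, it is at most $m_{T-1}$ with probability at least $1/4$.
- **(Q3)** If the maximum of $2^T$ copies lies in an interval of length $s$ with probability at least $4/5$, then $0\le m_{T+1}-m_T\le s$.

For (Q3), note that $m_T$ and $m_{T+1}$ are the quantiles of that maximum at levels $1/2$ and $2^{-1/2}$.

We also use the Kolmogorov–Rogozin inequality [12]. Write $\mathcal Q(X,\lambda)=\sup_x\mathbb P(x\le X\le x+\lambda)$. For independent $\xi_j$ and $0<\lambda\le1$,
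$$
\mathcal Q\Bigl(\sum_j\xi_j,\,1\Bigr)\le\frac C\lambda\Bigl(\sum_j\bigl(1-\mathcal Q(\xi_j,\lambda)\bigr)\Bigr)^{-1/2}. \tag{C.2}
$$

*Proof of Proposition C.1.* Suppose otherwise. After scaling, every reachable state has width at most one. We may translate states, permute the labels, and exchange $p$ with $q$ without affecting this assumption. Constants in this proof may depend on the initial state.

The plan is to produce a difference with a long tail, and then to convert that tail into many independent increments of a single difference.

**Step 1: consequences of bounded width.** Repeating one move $T$ times replaces a chosen difference $X$ by the maximum of $2^T$ copies. By (Q3) and (Q1), applied to $X$ and $-X$, every difference of every reachable state satisfies
$$
0\le m_{T+1}-m_T\le1,\qquad \mathbb P(X>m_0+T)\le2^{-T},\qquad\mathbb P(X<m_0-T)\le2^{-T}. \tag{C.3}
$$

Assume without loss of generality that $p$ is nonconstant, and translate so that its support contains $0$. Apply $(p,1)(p,2)(p,3)$. These moves retain every support point of $p$. By (Z), the support of $q$ now contains $0$ as well. Take this as the initial state. Both supports continue to contain $0$ under all later moves.

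We claim that after $t\ge1$ moves all differences have medians of size $O(t^2)$. By (C.3), the vectors $p$ and $q$ lie within a bounded distance of deterministic centers $\bar p,\bar q$ with probability at least $9/10$. By the Lipschitz property, the centers follow the deterministic version of each move, with error $O(1)$.

The deterministic move $(p,b)$ fixes $\bar p$ and raises the $b$th coordinate of $\bar p+\bar q$ to its largest coordinate. It does not increase the oscillation of $\bar p+\bar q$, and it changes $\bar q$ by at most that oscillation. The same holds for $(q,b)$ with the letters exchanged. The oscillation is thus $O(t)$, and the centers are $O(t^2)$.

**Step 2: a long tail.** Let $X=q_{13}$, and apply the word $(q,3)(p,2)(q,1)(p,2)$. Write $\succeq$ for stochastic domination. Let $Y_1$ be distributed as $p_{12}$ before the first move, and let $Y_2$ be distributed as $q_{31}$ after it. Let $X',X''$ be copies of $X$. With all these variables independent, (C.1) gives:

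1. After $(q,3)$: $\ q_{13}\succeq X$ and $p_{32}\succeq X+Y_1$.
2. After $(p,2)$: $\ q_{13}\succeq X$ and $q_{21}\succeq X+Y_1+Y_2$.
3. After $(q,1)$: $\ q_{13}\succeq\min(X',X'')$ and $p_{12}\succeq X+Y_1+Y_2$.
4. After $(p,2)$: $\ q_{23}\succeq X+\min(X',X'')+Y_1+Y_2$.

Exchange labels $1$ and $2$ and repeat. Let $X_r$ denote $q_{13}$ after $r$ repetitions.

By the symmetries, we may arrange that $\mathbb P(X_0>x_0)>0$ for some $x_0>0$. The supports of $Y_1$ and $Y_2$ always contain $0$. Hence
$$
\mathbb P(X_r>2^rx_0)>0\qquad\text{for all }r. \tag{C.4}
$$
Using their medians instead, we get for $r\ge1$ and all $x,y$,
$$
\mathbb P(X_{r+1}\ge x+y-Cr^2)\ge\tfrac14\,\mathbb P(X_r\ge x)\,\mathbb P(X_r\ge y)^2 .
$$

Suppose $\mathbb P(X_r\ge R)\ge2^{-D}$. Take $x=R$, and take $y$ to be either $R$ or a median. This gives
$$
\mathbb P(X_{r+1}\ge2R-Cr^2)\ge2^{-3D-2},\qquad
\mathbb P(X_{r+1}\ge R-Cr^2)\ge2^{-D-4}.
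$$
One more application, using these two events, yields
$$
\mathbb P(X_{r+2}\ge3R-Cr^2)\ge2^{-5D-12}.
$$
By (C.4), we can start at an index $r_0$ for which $R_0=2^{r_0}x_0$ exceeds twice the sum $\sum_{l\ge0}3^{-l-1}C(r_0+2l)^2$. For some finite $D_0$ and all $l\ge0$, it follows that
$$
\mathbb P(X_{r_0+2l}\ge3^lR_0/2)\ge2^{-5^l(D_0+3)}.
$$
Now $\log5/\log3<1.47$. Thus, for arbitrarily large $R$, some state reachable in $O(\log R)$ moves has a difference that is at least $R$ with probability at least $2^{-R^{1.47}}$. Fix such an $R$, as large as needed below, and call this difference $p_{31}$.

**Step 3: preparing the state.** From now on, in each state write
$$
a=p_{21},\qquad z=p_{31},\qquad w=q_{23},\qquad v=q_{12}.
$$
A translation along the first coordinate adds the same constant to $a,z,v$ and fixes $w$. Put $d=\lceil2\log_2R\rceil+2$, and call a state *prepared* if
$$
\mathbb P(a>0)\le2^{-R^2},\qquad\mathbb P(v>0)\le2^{-R^2}.
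$$

Applying $(p,1)$ a total of $T$ times gives
$$
(a,z)\mapsto(A,Z),\qquad(w,v)\mapsto(w,v^+),\qquad v^+=\max(v,A',Z'-w). \tag{C.5}
$$
Here $(A,Z)$ and $(A',Z')$ are coordinatewise maxima of $2^T$ and $2^T-1$ copies of $(a,z)$. We take these two pairs and $(w,v)$ to be independent.

First use (C.5) with $T=d$. The new $p_{12}$ equals $-A$, and the new $q_{21}$ is at most $-A'$. Each exceeds $-m_0(a)$ with probability at most $2^{-(2^d-1)}\le2^{-2R^2}$. Also, the new $q_{13}$ dominates the old $z$.

Next apply $(q,3)$. It leaves $p_{12}$ unchanged, does not decrease $q_{13}$, and gives
$$
q'_{21}\le\max(q_{21},\tilde q_{21}),\qquad p'_{32}\ge p_{12}+\tilde q_{13}.
$$
So far all medians are $O(\log^2R)$. Exchange labels $1$ and $2$, and translate along the first coordinate by $O(\log^2R)$. We obtain a prepared state in which, for $D_*=\lceil R^{1.47}\rceil+1$,
$$
\mathbb P(z\ge0.9R)\ge2^{-D_*},\qquad\mathbb P(w\ge0.9R)\ge2^{-D_*}. \tag{C.6}
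$$
By (C.3), this state also satisfies
$$
m_0(z)\le R/4,\qquad\mathbb P(w>R/4)\le2^{-R/5}. \tag{C.7}
$$

**Step 4: one round.** Consider a prepared state satisfying (C.7). Suppose we have chosen $T,h,\pi$ with
$$
T\le R^{3/2},\qquad R/2\le h\le m_T(z)\le h+1,\qquad\mathbb P(w\ge h)\ge\pi\ge2^{-R^{3/2}}. \tag{C.8}
$$
Then $T\ge R/4>d$, by (C.3) and (C.7).

A *round* consists of the following operations. Apply $(p,1)$ a total of $T$ times, and then apply $(q,2)$. Exchange $p$ with $q$ and exchange labels $2$ and $3$. Finally, translate to add $t=h-d$ to $a,z,v$.

We compute its effect. After (C.5), the move $(q,2)$ gives
$$
q'_{12}=\max(v^+,\tilde v^+),\quad q'_{32}=\max(-w,-\tilde w),\quad
p'_{31}=Z,\quad p'_{21}=\max(A,v^+,Z-w),
$$
where tildes denote an independent copy. Put $y=t-v^+$. After the exchanges and the translation, the new variables satisfy
$$
\begin{aligned}
\hat a&=t+\max(-w,-\tilde w)-\max(v^+,\tilde v^+)\le t-\min(Z',\tilde Z'),\\
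\hat z&=\min(y,\tilde y),\\
\hat w&=\min(Z-A,\ Z-v^+,\ w),\\
\hat v&=t-Z.
\end{aligned} \tag{C.9}
$$

We have $t\le m_{T-d}(z)$, and $Z'$ is a maximum of at least $2^{T-1}$ copies of $z$. By (Q2), each of $Z,Z'$ is less than $t$ with probability at most $2^{-2^{d-1}}\le2^{-2R^2}$. So the new state is prepared.

Let $\mathcal G$ be the event that $Z,Z'\ge t$ and $A,A',v\le0$. Since the old state is prepared and $T\le R^{3/2}$, we have $\mathbb P(\mathcal G^c)\le2^{-R^2/2}$. On $\mathcal G$,
$$
\min(t,\ w+t-Z')\le y\le w,\qquad\hat w\ge\min(t,y). \tag{C.10}
$$
Moreover, $\hat w\le w$ always. Together with $\hat z\le y$, these inequalities show that (C.7) holds for the new state.

The events $\{w\ge h\}$ and $\{Z'\le h+1\}$ are independent, and the second has probability at least $1/2$. By (C.10),
$$
\mathbb P(y\ge t-1)\ge\pi/2-\mathbb P(\mathcal G^c)\ge\pi/4 .
$$
Also $\mathbb P(\hat z\ge x)=\mathbb P(y\ge x)^2$ for every $x$. With $\hat\ell=h-d-1$, it follows that
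$$
\mathbb P(\hat z\ge\hat\ell)\ge(\pi/4)^2,\qquad
\mathbb P(\hat w\ge x)\ge\tfrac12\,\mathbb P(\hat z\ge x)^{1/2}\quad\text{for all }x\le\hat\ell. \tag{C.11}
$$

Finally, on $\mathcal G\cap\{w\le R/4\}$, each of $Z-A$, $Z-A'$ and $Z-v$ is at least $t\ge w$. Hence, except with probability at most $2^{1-R/5}$,
$$
\hat w=w-\xi,\qquad\xi=\max(Z'-Z,0). \tag{C.12}
$$
The increment $\xi$ is independent of $w$.

**Step 5: many rounds.** Put $\delta=R^{-0.48}$ and $K=\lceil R^{0.98}\rceil$. We will maintain a prepared state satisfying (C.7), together with a number $\ell$ and an integer $D$ such that
$$
\mathbb P(z\ge\ell)\ge2^{-D},\qquad
\mathbb P(w\ge x)\ge\tfrac12\,\mathbb P(z\ge x)^{1/2}\quad\text{for all }x\le\ell. \tag{C.13}
$$

To begin, run one round from (C.6). Take $h=0.9R$ and $\pi=2^{-D_*}$, and let $T$ be the least integer with $m_T(z)\ge h$. By (Q1), $T\le D_*+1$, so (C.8) holds. By (C.11), we obtain (C.13) with $\ell=0.9R-d-1$ and $D=2D_*+4$. Since $\delta D=O(R^{0.99})$, we have $\ell-\delta D\ge0.8R$.

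Now suppose (C.13) holds with $\ell-\delta D\ge0.7R$ and $D\le R^{1.48}$. Put $h_j=\min(m_j(z),\ell)$. Then $h_{D+1}=\ell$ by (Q1), while $h_0\le R/4$. Let $T$ be the smallest maximizer of $h_j-\delta j$ over $0\le j\le D+1$, and put $h=h_T$. Then $T\ge1$ and
$$
h-\delta T\ge\ell-\delta(D+1),\qquad h_T-h_{T-1}>\delta .
$$
In particular $h_{T-1}=m_{T-1}(z)$, so
$$
m_T(z)-m_{T-1}(z)>\delta,\qquad h\le m_T(z)\le h+1. \tag{C.14}
$$
By (C.13) and (Q1), condition (C.8) holds with $\pi=2^{-(T+3)/2}$. After the round, (C.13) holds with
$$
\hat\ell=h-d-1,\qquad\hat D=T+7.
$$
Thus $D$ increases by at most eight, and $\ell-\delta D$ decreases by at most $d+2$. Since $K(d+2)=o(R)$, we can perform $K$ such rounds.

In each of these rounds, $\mathbb P(\xi=0)\ge1/2$, because $Z'$ is a maximum of fewer copies than $Z$. By (C.14) and (Q2),
$$
\mathbb P(\xi\ge\delta)\ge\mathbb P(Z'\ge m_T)\,\mathbb P(Z\le m_{T-1})\ge\frac{1-2^{-1/2}}4>\frac1{16}.
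$$
Hence $\mathcal Q(\xi,\delta/2)\le15/16$.

Let $w_0$ and $w_K$ be the variable $w$ before and after these $K$ rounds. By (C.12), the law of $w_K$ is within total variation distance $K2^{1-R/5}$ of the law of $w_0-\sum_{j=1}^K\xi_j$, with all terms independent. By (C.2),
$$
\mathcal Q(w_K,1)\le\frac C{\delta\sqrt K}+K2^{1-R/5}=O(R^{-0.01}).
$$
For large $R$ this is less than $9/10$, which contradicts the assumption that all widths are at most one. ∎

### C.3. Return to butterfly matrices

The width of a word means the width of the actual state given by its six minors.

**Lemma C.2.** *There are absolute constants $m_*$ and $s_*$ such that every word of width $s\ge s_*$ has an extension by at most $m_*$ moves whose width is at least $2s$.*

*Proof.* Otherwise, for every $m$ there is a word $\omega_m$ of width $s_m\ge m$ all of whose extensions by at most $m$ moves have width less than $2s_m$. Let $\mathcal X_m$ be its state, with $p$ and $q$ divided by $s_m$.

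Fix a word $\omega$. The moves are Lipschitz, and their errors are uniformly bounded in probability. Hence the rescaled state of $\omega_m\omega$ can be coupled to the max-plus image of $\mathcal X_m$ under $\omega$ so that their distance tends to zero in probability. Consequently:

> $(*)$ Each difference of this max-plus image lies in some interval of length three with probability at least $9/10-o(1)$, as $m\to\infty$.

Property $(*)$ is unaffected by translation and by the symmetries. We may therefore assume that a difference of $p$ has width exactly one in every $\mathcal X_m$, and that $m_0(p_{21})=m_0(p_{31})=0$.

Apply $(*)$ to repetitions of a single move. By (Q3) and (Q1), for each fixed $T$ and all large $m$, the variables $p_{21}$ and $p_{31}$ each exceed $3T$ in magnitude with probability at most $2^{1-T}$. The laws of $p$ are thus tight. Along a subsequence they converge to a law $\mu$. This law is not a point mass, because some difference has width one for every $m$.

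Let $\mathcal X_m'$ be the max-plus image of $\mathcal X_m$ under $(p,1)(p,2)(p,3)$. By (Z) and the Lipschitz property, the new $q$ is bounded by a constant times the largest norm of the three partners. So $\mathcal X'_m$ is tight, and a further subsequence converges to a state $\mathcal X'$. The support of its $p$-law contains the support of $\mu$.

By $(*)$ and weak convergence, every state reachable from $\mathcal X'$ by max-plus moves has width at most three. This contradicts Proposition C.1. ∎

*Proof of Theorem 2.4.* Under the actual move $(p,1)$,
$$
\Bigl|\frac{Q_2'}{Q_3'}\Bigr|=\Bigl|\frac{Q_2^e}{Q_3^e}\Bigr|\,\Bigl|\frac{\cos\theta_{j_3}}{\cos\theta_{j_2}}\Bigr|.
$$
Under repetitions of this move, $q_{23}$ is therefore a random walk with nondegenerate independent increments of finite variance. So some fixed word has width at least $s_*$.

Apply Lemma C.2 repeatedly. For large $n$, we obtain a word of length $t\le n/2$ and width $s\ge N^{c'}$, with an absolute constant $c'>0$. Some difference then has magnitude greater than $s/3$ with probability greater than $1/10$. Reversing its indices if necessary, it exceeds $s/3$ with probability at least $1/20$. Suppose this difference is $p_{ib}$. The case of $q_{ib}$ is identical.

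Append $T=n-2-t$ copies of the move $(p,b)$, so that the order becomes $N$. The resulting butterfly $B$ has $2^T$ independent descendants of order $2^{t+2}$. Except with probability at most $(19/20)^{2^T}$, one of them has $p_{ib}\ge s/3$. Condition on these descendants and on this event.

In each appended move, $P_b'=\pm P_b^eP_b^o$. The ratio $P_i'/P_b'$ is thus a bilinear form in two fresh rotations, with coefficients $\pm P_i^e/P_b^e$ and $\pm P_i^o/P_b^o$. Apply Lemma A.1 along the path from the chosen descendant to $B$. The final ratio satisfies
$$
\mathbb E\,|P_i/P_b|^{-1/2}\le4^Te^{-s/6}.
$$
By Markov's inequality, $|P_i/P_b|\ge e^{s/6}$ except with conditional probability at most $N^2e^{-s/12}$.

The minors $P_b$ and $P_i$ have the same rows, and their column sets differ in one index. Write $P_b=\det B_{k,S}$, where $k<N$ and $S$ are deterministic. By Cramer's rule, $\pm P_i/P_b$ is an entry of $B_{k,S}^{-1}$ applied to a column of $B_k$. That column has norm at most one, so
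$$
\|B_{k,S}^{-1}\|\ge e^{s/6}.
$$

Choose $\Pi$ to move the columns in $S$ to the first $k$ positions, and put $M=B\Pi$. By Lemma A.2, $M$ almost surely has a GENP factorization. Since $M$ is orthogonal, $\mathcal S_k(M)=M_{22}^{-T}$ and
$$
\sigma_{\min}(M_{22})^2=1-\|M_{12}\|^2=\sigma_{\min}(M_{11})^2 .
$$
Thus $\|\mathcal S_k(M)\|\ge e^{s/6}$, and by (1.1) both growth factors are at least $e^{s/6}/N$.

The total failure probability is at most $(19/20)^{\sqrt N/4}+N^2e^{-s/12}$. Any $0<c<\min(c',1/2)$ therefore works for all sufficiently large $N$. ∎
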